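# An Intermediate σ Wins by Chance: Zeros and Persistence of the Error Curve of GQ(σ,λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm GQ(σ,λ) interpolates between Tree Backup (σ = 0) and importance sampling (σ = 1), and sweeps over σ tend to select an intermediate value. We ask how often this happens when there is no bias to trade against variance. We study the error of one value estimate, as a function of σ, at the empirical TD fixed point of a trajectory of length $n$. Suppose the features are exact, the rewards carry Gaussian noise, and the trace at σ = 1 has infinite variance. Under a non-degeneracy condition, we prove that the error is exactly zero at $\Theta(\sqrt{\log n})$ intermediate values of σ. In the tabular case the asymptotic variance is smallest at σ = 0, yet for large $n$ an endpoint wins a search over $m$ grid values with probability only $m^{-1/8+o(1)}$. The exponent does not depend on the problem. If the squared errors of two or more runs are averaged, this probability stays bounded away from zero.

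**Keywords:** Reinforcement Learning, Off-Policy Learning, Eligibility Traces, Random Analytic Functions

## 1. Introduction

The parameter σ was introduced to mix sampled and expected backups [2], and was later combined with eligibility traces [3] [4] and linear features [5]. Zhao and Yang [1] study GQ(σ,λ), whose trace moves from that of Tree Backup(λ) [6] to that of GQ(λ) [7]. They try 51 values of σ, keep the best, and count how many values beat both endpoints. As in [2] [4], the winner is intermediate.

The usual explanation is a trade-off between bias and variance. But a sweep minimizes a random curve, and the minimizer depends on the joint law of the errors across σ.

The closest analyses treat one parameter value at a time. Yu [9] proves almost sure convergence of off-policy LSTD(λ) [8], allowing unbounded traces. The works [10] [11] give error bounds that can guide the choice of λ, and [12] chooses λ by cross-validation. We know of no earlier result on the zeros of the error curve, or on the probability that an endpoint wins.

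### Main Works

Let $\sigma_c$ be the value at which the variance of the trace becomes infinite.

- Theorem 1 shows that the error curve has two phases. Below $\sigma_c$ it is asymptotically a smooth Gaussian process. Above $\sigma_c$, the effects of the reward noise at different σ become uncorrelated, although all σ use the same data.
- Theorem 2 shows that the curve has $\Theta(\sqrt{\log n})$ zeros.
- Theorem 3 finds the exponent $1/8$ for a finite grid, and shows that it is specific to a single run.

We borrow several ideas. The tail exponent of the trace and the associated change of measure come from the theory of random recursions [13] [14]. Dembo, Poonen, Shao and Zeitouni [15] reduced the absence of real zeros of a random polynomial to a stationary Gaussian process, and our Lemma 3 adapts their comparison. Their constant was evaluated in [16] and rigorously in [17]. Kabluchko and Klimovsky [18] study zeros across a similar transition in the random energy model. In that model, different parameter values remain dependent in the phase dominated by extremes.

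## 2. Preliminary

### 2.1. Off-Policy Evaluation

Consider a finite MDP with at least two actions, discount $\gamma\in(0,1)$, target policy π and behavior policy μ. Put $\mathcal X=\mathcal S\times\mathcal A$, $X_t=(S_t,A_t)$ and $\rho=\pi/\mu$. Let $P$ and $P^\pi$ be the transition matrices on $\mathcal X$ under μ and π.

**Assumption 1 (Ergodicity).** *Both policies give every action positive probability. The matrix $P$ is irreducible, and $(X_t)_{t\in\mathbb Z}$ is its stationary chain, with marginal ξ.*

Let $\Xi=\operatorname{diag}(\xi)$, and let $\overleftarrow P=\Xi^{-1}P^\top\Xi$ be the reversed chain. The features $\phi(x)\in\mathbb R^p$ are the rows of Φ. Write $\phi_t=\phi(X_t)$ and $\bar\phi_{t+1}=\sum_a\pi(a|S_{t+1})\phi(S_{t+1},a)$.

### 2.2. The σ-Trace

Fix $\lambda\in(0,1]$. The trace of GQ(σ,λ) is

$$e_0=0,\qquad e_t(\sigma)=g_\sigma(X_t)e_{t-1}(\sigma)+\phi_t,\qquad g_\sigma=\gamma\lambda\big((1-\sigma)\pi+\sigma\rho\big).\tag{1}$$

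The function $g_\sigma$ is positive and strictly increasing in σ, and $Pg_\sigma\le\gamma\lambda$. The matrix of the TD fixed-point equation is

$$A_\sigma=\Phi^\top\Xi\,\big(I-P\operatorname{diag}(g_\sigma)\big)^{-1}(\gamma P^\pi-I)\Phi.\tag{2}$$

**Remark 1.** In [1], the inverse in (2) is written as a convex combination of its values at σ = 0 and σ = 1. The two expressions generally differ for $0<\sigma<1$. Formula (2) is the one that (1) produces.

## 3. The Error Curve of GQ(σ,λ)

### 3.1. Empirical TD Fixed Point

From $n$ transitions, form

$$\hat A_n(\sigma)=\frac1n\sum_{t=1}^ne_t(\sigma)(\gamma\bar\phi_{t+1}-\phi_t)^\top,\qquad \hat b_n(\sigma)=\frac1n\sum_{t=1}^ne_t(\sigma)R_{t+1},$$

and let $\hat\theta_n(\sigma)=-\hat A_n(\sigma)^{-1}\hat b_n(\sigma)$. This vector minimizes the empirical projected Bellman error. With the auxiliary weight at zero, it makes the summed updates of GQ(σ,λ) vanish.

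Fix a query $u\in\mathbb R^p$. For instance, $u=\phi(s,a)$ asks for one action value, and an average of feature vectors asks for the value of π. When $q^\pi=\Phi\theta_\star$, the *error curve* is

$$\mathcal E_n(\sigma)=u^\top\big(\hat\theta_n(\sigma)-\theta_\star\big),\qquad 0\le\sigma\le1.$$

We set $\mathcal E_n(\sigma)=\infty$ if $\hat A_n(\sigma)$ is singular.

### 3.2. The Critical Value of σ

For a positive function $g$ on $\mathcal X$, let $\operatorname{sp}(g)$ be the Perron root of $P\operatorname{diag}(g)$. It is analytic in $g$, with positive partial derivatives. Since $g_0<1$, we have $\operatorname{sp}(g_0^2)<1$. If $\operatorname{sp}(g_1^2)>1$, there is therefore a unique $\sigma_c\in(0,1)$ with

$$\operatorname{sp}(g_{\sigma_c}^2)=1.\tag{3}$$

## 4. Analysis of the Sweep

### 4.1. Additional Assumptions

**Assumption 2 (Exact Features, Noisy Rewards).** *The matrix Φ has rank $p$, $q^\pi=\Phi\theta_\star$, and $A_\sigma$ is non-singular for all $\sigma\in[0,1]$. The rewards are $R_{t+1}=R(X_t)+\tau\zeta_t$, where $\tau>0$ and the $\zeta_t$ are independent standard normal variables, independent of $(X_t)$.*

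**Assumption 3 (Policy Mismatch).** $\operatorname{sp}(g_1^2)>1$.

Put $u_\sigma=-A_\sigma^{-\top}u$.

**Assumption 4 (Non-Degenerate Query).** *For no $\sigma\in[\sigma_c,1]$ is there a function $h$ on $\mathcal X$ such that*

$$h(x')=g_\sigma(x')h(x)+u_\sigma^\top\phi(x')\quad\text{whenever }P(x,x')>0.$$

Assumption 4 says that the component of the trace seen by the query depends on the past. In the *tabular case* $\Phi=I$, the conditions on Φ and $A_\sigma$ are automatic. Assumption 4 then holds exactly when $\Xi^{-1}(I-\gamma P^\pi)^{-\top}u$ takes different values at two pairs with a common successor (Appendix B).

### 4.2. Main Results and Discussion

Assumptions 1-4 hold throughout. Let $\operatorname{cor}_n(\sigma,\sigma')$ be the correlation of $\mathcal E_n(\sigma)$ and $\mathcal E_n(\sigma')$, conditional on the path $(X_t)$.

**Theorem 1 (Two Phases).**

*(i) On $[0,\sigma_c)$, the finite-dimensional laws of $\sqrt n\,\mathcal E_n$ converge to those of a centered Gaussian process $Z$ with smooth paths. Near $(\sigma_c,\sigma_c)$ its covariance is*

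$$K(\sigma,\sigma')=\frac{H(\sigma,\sigma')}{1-\operatorname{sp}(g_\sigma g_{\sigma'})},\tag{4}$$

*with $H$ analytic and positive. In the tabular case, $\operatorname{Var}Z(\sigma)$ is strictly increasing.*

*(ii) For each $\sigma\ge\sigma_c$, $\sqrt n\,|\mathcal E_n(\sigma)|\to\infty$ in probability.*

*(iii) There are events $\Omega_n$, determined by the path, with $\mathbb P(\Omega_n)\to1$ and the following property. For each $\sigma_1>\sigma_c$ there are $c,C>0$ such that*

$$\mathbb E\big[|\operatorname{cor}_n(\sigma,\sigma')|;\Omega_n\big]\le Cn^{-c(\sigma-\sigma')^2},\qquad\sigma,\sigma'\in[\sigma_1,1].\tag{5}$$

*Proof.* See **Appendix B**. □

**Remark 2.** Above $\sigma_c$ the error is dominated by rare stretches of data on which the trace is very large. Inequality (5) reflects that different σ are dominated by different stretches.

Let $N_n$ be the number of $\sigma\in(0,1)$ with $\mathcal E_n(\sigma)=0$.

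**Theorem 2 (Number of Exact Values of σ).** *For every $\epsilon>0$ there are $c,C>0$ such that*

$$\liminf_{n\to\infty}\mathbb P\Big(c\sqrt{\log n}\le N_n\le C\sqrt{\log n}\Big)\ge1-\epsilon.$$

*In particular, with probability tending to one, some intermediate σ has zero error and neither endpoint does.*

*Proof.* See **Appendix C**. □

A sweep in practice uses a grid $\Sigma_m=\{0,1/m,\dots,1\}$. Take $k$ independent trajectories, and score each $\sigma\in\Sigma_m$ by the average of its $k$ squared errors. Define

$$p_{\rm end}(m,k)=\limsup_{n\to\infty}\mathbb P(\text{the best score is attained at }\sigma=0\text{ or }\sigma=1).$$

**Theorem 3 (Probability That an Endpoint Wins).**

*(i) As $m\to\infty$, $p_{\rm end}(m,1)\le m^{-1/8+o(1)}$.*

*(ii) In the tabular case, $p_{\rm end}(m,1)=m^{-1/8+o(1)}$.*

*(iii) In the tabular case, $\inf_m p_{\rm end}(m,k)>0$ for every $k\ge2$.*

*Proof.* See **Appendix D**. □

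**Remark 3 (The Exponent).** The process $Z$ avoids zero up to distance $x$ from $\sigma_c$ with probability about $x^{3/16}$. Its slope there is of order $x^{-3/2}$, so the grid resolves a zero when $x\gg m^{-2/3}$. The exponent is $\frac23\cdot\frac3{16}$.

**Remark 4 (Scope).** Locating a zero requires the true value, so the theorems concern benchmarking against a known answer and do not give a better estimator. They also concern a scalar error at the empirical fixed point. The experiments of [1] use the online recursion, other performance measures and five runs, and we do not claim that their findings are due to chance.

## 5. Examples

**One state.** Take two actions, $\mu=(0.9,0.1)$, $\pi=(0.5,0.5)$, $\gamma\lambda=0.9$, $\Phi=I$ and $u=\pi$. Then $\operatorname{sp}(g_1^2)=2.25$, and $\Xi^{-1}(I-\gamma P^\pi)^{-\top}u=\rho/(1-\gamma)$ is not constant. With Gaussian rewards, all three theorems apply, and $\sigma_c\approx0.584$.

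**The Mountain Car policies of [1].** Up to the order of the actions, these are $\mu=(0.01,0.01,0.98)$ and $\pi=(0.1,0.1,0.8)$ in every state, with $\gamma=\lambda=0.99$. On any finite MDP run with these probabilities,

$$\operatorname{sp}(g_\sigma^2)\approx0.99^4\,(0.6274+0.0652\,\sigma+1.9605\,\sigma^2).$$

Thus $\sigma_c\approx0.443$, and 28 of the 51 grid values lie above the transition.

## 6. Conclusion

Under our assumptions, a fine sweep over σ on one long trajectory selects an intermediate value with probability close to one. This happens even in the tabular case, where σ = 0 has the smallest asymptotic variance and no σ has asymptotic bias. Averaging squared errors over two runs already removes the near-certainty. The leading constant in Theorem 2 and the corresponding results for the online recursion remain open.

# Appendix

## A. Estimates for the Trace

Constants $c,C>0$ may change between lines and never depend on $n$ or $m$. A *cycle* is a closed path of positive probability. Every path splits into simple cycles and a remainder of bounded length. Put $\phi_{\max}=\max_x\|\phi(x)\|$.

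For a function $g$ on $\mathcal X$, write

$$\Pi_j(g)=g(X_0)\cdots g(X_{1-j}),\qquad Y_t(g)=\sum_{j\ge0}g(X_t)\cdots g(X_{t-j+1}),$$

with empty products equal to 1. On a compact set of positive $g$, the ratios of entries of Perron vectors are bounded. Hence, from any starting pair and in either direction of time,

$$c\operatorname{sp}(g)^j\le\mathbb E[\text{product of the next }j\text{ values of }g]\le C\operatorname{sp}(g)^j.\tag{6}$$

**Complex parameters.** Take $\bar g=(1+\epsilon)g_1$ with $\epsilon>0$ and $(1+\epsilon)\gamma\lambda<1$, so that $\operatorname{sp}(\bar g)<1$. Choose a compact complex neighborhood $U$ of $[0,1]$ such that, on an open set containing $U$, we have $c\le|g_z|\le\bar g$ and $A_z$ is invertible.

Let $\tilde e_t(z)$ be the trace started at time $-\infty$. Both $\|e_t(z)\|$ and $\|\tilde e_t(z)\|$ are at most $\phi_{\max}Y_t(|g_z|)$. Their difference is $g_z(X_1)\cdots g_z(X_t)\tilde e_0(z)$, which almost surely decays exponentially by (6).

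The ergodic theorem gives $\hat A_n(z)\to A_z$ for each $z$. It also bounds $\hat A_n$ uniformly, because $\mathbb EY_0(\bar g)<\infty$. By Vitali's theorem, almost surely

$$\hat u_z:=-\hat A_n(z)^{-\top}u\ \longrightarrow\ u_z\quad\text{uniformly on }U.$$

Let $\Omega_n$ be the event that $\hat A_n$ is invertible on $U$, $\sup_U\|\hat u_z-u_z\|\le\epsilon_0$, and $\frac1n\sum_t\phi_t\phi_t^\top\succeq\frac12\Phi^\top\Xi\Phi$. The small constant $\epsilon_0\le\frac12\min_\sigma\|u_\sigma\|$ is fixed in Lemma 2. Then $\mathbb P(\Omega_n)\to1$.

**Representation of the error.** The TD error at $\theta_\star$ is $\delta_t=\delta_t^0+\tau\zeta_t$. By the Bellman equation, $\delta_t^0$ is a bounded martingale difference determined by the path. Put

$$\Psi_n(z)=\sum_{t=1}^n\delta_te_t(z),\qquad\Psi_n^0(z)=\sum_{t=1}^n\delta_t^0e_t(z),\qquad w(\sigma)=\big(\hat u_\sigma^\top e_t(\sigma)\big)_{t=1}^n.$$

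On $\Omega_n$, the function $F_n(z):=n\mathcal E_n(z)=\hat u_z^\top\Psi_n(z)$ is analytic on $U$. Given the path, its restriction to $[0,1]$ is Gaussian with

$$\text{mean }\ \hat u_\sigma^\top\Psi_n^0(\sigma),\qquad\text{covariance }\ \tau^2\langle w(\sigma),w(\sigma')\rangle.\tag{7}$$

Since $\hat u_\sigma^\top\phi_t=w_t-g_\sigma(X_t)w_{t-1}$, we also have

$$\|w(\sigma)\|\ge c\sqrt n\quad\text{on }\Omega_n.\tag{8}$$

**The tail exponent.** For $\sigma\ge\sigma_c$, the convex function $s\mapsto\log\operatorname{sp}(g_\sigma^s)$ is zero at 0, negative at 1 and non-negative at 2. It has a unique positive root $\kappa(\sigma)\in(1,2]$, where its slope is positive. By the implicit function theorem, $\kappa'<0$ on $[\sigma_c,1]$. The equation $\operatorname{sp}(|g_z|^{\kappa(z)})=1$ extends κ to a smooth real function near $[\sigma_c,1]$ in $\mathbb C$, even in $\operatorname{Im}z$.

**Lemma 1.** *Let $c\le g,g'\le\bar g$ and $q\in[\frac12,1)$, with $\operatorname{sp}((gg')^q)\le1$. For all $y>0$,*

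$$\mathbb E\min\{Y_0(g)Y_0(g'),y\}\le\frac{C}{1-q}\,y^{1-q}.\tag{9}$$

*Consequently, if $z\in U$ and $\operatorname{sp}(|g_z|^{2q})\le1$, then*

$$\mathbb P(\|\Psi_n(z)\|>y)+\mathbb P(\|\Psi_n^0(z)\|>y)\le\frac{Cn}{1-q}\,y^{-2q}.\tag{10}$$

*If $\operatorname{sp}(|g_z|^2)<1$, then $\mathbb E\|\Psi_n(z)\|^2\le Cn/(1-\operatorname{sp}(|g_z|^2))$.*

*Proof.* Put $\Pi_j=\Pi_j(gg')$. Grouping the double sum by its smaller index gives

$$Y_0(g)Y_0(g')\le\sum_{j\ge0}\Pi_j\big(Y_{-j}(g)+Y_{-j}(g')\big).$$

Given $X_0,\dots,X_{1-j}$, the bracket has mean at most $C$. With (6) and the orthogonality of martingale differences, this proves the last claim.

Let β be the Perron vector of $\overleftarrow P\operatorname{diag}((gg')^q)$. Then $\Pi_j^q\beta(X_{1-j})$ is a supermartingale, so $\mathbb P(\sup_j\Pi_j\ge y)\le Cy^{-q}$.

After $\Pi_j$ first enters $[2^i,2^{i+1})$, it can be there $l$ steps later only if the next $l$ factors have product above $\frac12$. Since $\sqrt{gg'}\le\bar g$, this has probability at most $C\operatorname{sp}(\bar g)^l$. The expected number of visits to the interval is thus at most $C2^{-iq}$, for every $i\in\mathbb Z$. The left side of (9) is therefore at most

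$$y\,\mathbb P\big(\sup_j\Pi_j>y\big)+C\sum_{i:\,2^i\le y}2^{i(1-q)},$$

which proves (9).

For (10), write $Y_t=Y_t(|g_z|)$. Unless some $Y_t$ exceeds $y$, the sum $\Psi_n$ equals the martingale $\sum_t\delta_te_t\mathbb 1\{Y_t\le y\}$. A union bound and Chebyshev's inequality give the bound $Cny^{-2}\mathbb E\min\{Y_0^2,y^2\}$. Now use (9). The same argument applies to $\Psi_n^0$. □

**Lemma 2.** *If $\epsilon_0$ is small enough, then for all large $n$, all $\sigma\in[\sigma_c,1]$ and all $s\in(0,1]$,*

$$\mathbb P\big(\Omega_n,\ \|w(\sigma)\|\le s\,n^{1/\kappa(\sigma)}\big)\le Cs.$$

*Proof.* Write $g=g_\sigma$ and $\kappa=\kappa(\sigma)$. By (8), it suffices to show that $\mathbb P(\Omega_n,\|w\|\le y)\le Cy^\kappa/n$ for $y\ge1$.

**Step 1: A growing product.** Let β be the Perron vector of $P\operatorname{diag}(g^\kappa)$, and define the chain $P^*(x,x')=P(x,x')g(x')^\kappa\beta(x')/\beta(x)$. From any starting pair, let $\Gamma_j$ be the product of the next $j$ values of $g$. By Jensen's inequality,

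$$\mathbb E^*\Gamma_j^{-1}\le C\,\mathbb E\Gamma_j^{\kappa-1}\le C(\gamma\lambda)^{j(\kappa-1)}.$$

As $\kappa\ge\kappa(1)>1$, there is a constant $B$ with $\mathbb P^*(\sum_{j\ge1}\Gamma_j^{-1}\le B)\ge\frac12$. Let $J$ be the first $j$ with $\Gamma_j\ge y$. Since $\Gamma_J\le Cy$, changing the measure back at time $J$ gives

$$\mathbb P\Big(J<\infty,\ \sum_{j=1}^J\Gamma_j^{-1}\le B\Big)\ge cy^{-\kappa}.\tag{11}$$

**Step 2: Steering the trace.** Some cycle has $g$-product above 1. Otherwise all path products would be bounded, and (6) would give $\operatorname{sp}(g^2)\le\operatorname{sp}(g)<1$. Let $x_*$ lie on such a cycle.

From any pair and any trace, the reachable values of $u_\sigma^\top e$ are unbounded. Suppose they were bounded. The cycle acts on this value by an affine map of slope above 1, so only its fixed point is reachable at $x_*$. A path from $x$ to $x_*$ acts injectively, so exactly one value $h(x)$ is reachable at each $x$. This $h$ contradicts Assumption 4.

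Fix $L$ with $\gamma\lambda L+\phi_{\max}\le L-1$, and put $D=3+B\phi_{\max}\max_\sigma\|u_\sigma\|$. By compactness, for every σ, every pair and every trace of norm at most $L$, some path of uniformly bounded positive length ends with $|u_\sigma^\top e|>D$. It has probability at least $c$, and it ends with $\|e\|\le D'$ for a constant $D'$. Require $\epsilon_0\le1/(D'+B\phi_{\max})$.

Suppose this path ends at time $t$ and is followed by the event in (11). Since $e_{t+J}=\Gamma_J\big(e_t+\sum_{j=1}^J\phi_{t+j}/\Gamma_j\big)$,

$$|u_\sigma^\top e_{t+J}|-\epsilon_0\|e_{t+J}\|\ge2\Gamma_J>y.\tag{12}$$

**Step 3: Repeated trials.** A trial starts when $\|e\|\le L$, and has three stages.

1. Observe whether the chain follows the steering path.
2. If it does, continue until $\sum_j\Gamma_j^{-1}$ exceeds $B$ or the event in (11) occurs. The latter is a success.
3. Without a success, wait until $\|e\|\le L$ again.

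Given the past, a trial succeeds with probability at least $cy^{-\kappa}$. Stage 2 lasts more than $j$ steps with probability at most $\mathbb P(\Gamma_j\ge1/B)\le B(\gamma\lambda)^j$. Also,

$$\mathbb E\big[\|e_{t+1}\|\mid\text{past}\big]\le\gamma\lambda\|e_t\|+\phi_{\max}.$$

By optional stopping, $\|e\|$ has bounded mean when stage 3 starts. During that stage its drift is at most $-1$. So each trial has bounded conditional mean length, and the first success has mean time at most $Cy^\kappa$.

On $\Omega_n$, a success by time $n$ forces $\|w\|>y$, by (12). Markov's inequality finishes the proof. □

## B. Proof of Theorem 1

**Step 1: The Gaussian limit.** Put $y_t(\sigma)=u_\sigma^\top\tilde e_t(\sigma)$ and $v(x)=\mathbb E[\delta_0^2\mid X_0=x]\ge\tau^2$. For $\sigma<\sigma_c$, the vectors $\delta_t\tilde e_t(\sigma)$ are stationary, ergodic, square-integrable martingale differences. Replacing $e_t$ by $\tilde e_t$ changes $\Psi_n$ by an almost surely bounded amount. The central limit theorem for such sequences [20] and $\hat u_\sigma\to u_\sigma$ give the convergence in (i), with

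$$K(\sigma,\sigma')=\mathbb E[v(X_0)y_0(\sigma)y_0(\sigma')].$$

Moreover $K(\sigma,\sigma)>0$, because $y_0-g_\sigma(X_0)y_{-1}=u_\sigma^\top\phi_0$ is not identically zero.

**Step 2: The covariance.** For $\sigma\in[0,1]$, let $h_\sigma(x)=\mathbb E[y_0(\sigma)\mid X_0=x]$. This is a component of the expected trace of [19], and it is analytic in σ. By the Markov property, $h_\sigma=g_\sigma\overleftarrow Ph_\sigma+\Phi u_\sigma$. Put

$$\nu_t(\sigma)=h_\sigma(X_{t-1})-(\overleftarrow Ph_\sigma)(X_t),\qquad\chi_{\sigma,\sigma'}(x)=\mathbb E[\nu_0(\sigma)\nu_0(\sigma')\mid X_0=x].$$

Unrolling the trace gives

$$\mathbb E[y_0\mid X_0,\dots,X_{-j}]=h_\sigma(X_0)+\sum_{i=0}^{j-1}\Pi_{i+1}(g_\sigma)\,\nu_{-i}(\sigma).$$

The summands are martingale differences in reversed time. For $\sigma,\sigma'<\sigma_c$ and $G=\operatorname{diag}(g_\sigma g_{\sigma'})$, it follows that

$$K(\sigma,\sigma')=\mathbb E[(vh_\sigma h_{\sigma'})(X_0)]+v^\top\Xi\sum_{j\ge0}(G\overleftarrow P)^jG\chi_{\sigma,\sigma'}.\tag{13}$$

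Thus $K$ is analytic, and $Z$ has a smooth version.

For $\sigma\ge\sigma_c$, the non-negative vector $\chi_{\sigma,\sigma}$ is non-zero, since otherwise $h_\sigma$ would violate Assumption 4. Near $(\sigma_c,\sigma_c)$, the matrix $(I-G\overleftarrow P)^{-1}$ is an analytic matrix plus the Perron projection divided by $1-\operatorname{sp}(g_\sigma g_{\sigma'})$. The projection is analytic with positive entries. This proves (4).

**Step 3: The tabular case.** Put $B_\sigma=\mathbb E[\tilde e_0\phi_0^\top]=\Xi(I-P\operatorname{diag}(g_\sigma))^{-1}$. Then $A_\sigma=B_\sigma(\gamma P^\pi-I)$ is invertible, and

$$\Xi h_\sigma=B_\sigma^\top u_\sigma=(I-\gamma P^\pi)^{-\top}u.$$

So $h_\sigma$ and χ do not depend on the parameters.

If the identity in Assumption 4 holds for some function, iterating it shows that $y_0$ is a function of $X_0$, so $\chi=0$. Assumption 4 is therefore equivalent to $\chi\ne0$, which is the condition stated in Section 4.1.

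Both coefficients of the affine map $\sigma\mapsto g_\sigma$ are positive. Hence (13) gives

$$K(\sigma,\sigma')=\sum_{i,j\ge0}K_{ij}\,\sigma^i\sigma'^j,\qquad K_{ij}\ge0,\quad K_{11}>0.\tag{14}$$

The variance is strictly increasing, which completes (i).

**Step 4: Proof of (ii).** For $\sigma=\sigma'\ge\sigma_c$, the series in (13) diverges, because the Perron root is at least 1 and $\chi\neq0$. Its partial sums are lower bounds for $\mathbb E[v(X_0)y_0^2]$, so $\mathbb Ey_0^2=\infty$. For every $b$, the ergodic theorem gives

$$\liminf_n\|w(\sigma)\|^2/n\ge\mathbb E[y_0^2;\|\tilde e_0\|\le b].$$

Hence $\|w(\sigma)\|^2/n\to\infty$ almost surely, and (ii) follows from (7).

**Step 5: Proof of (iii).** Let $\Lambda(f)=\log\operatorname{sp}(e^f)$ for $f\in\mathbb R^{\mathcal X}$. We use a standard fact about finite chains (see [21]). The Hessian of Λ in a direction is the asymptotic variance of the corresponding additive functional under the tilted chain. Its kernel, at every $f$, is the space $\mathcal V$ of functions with the same average on all cycles. On compact sets, Λ is therefore uniformly strongly convex modulo $\mathcal V$.

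Put $f_\sigma=\kappa(\sigma)\log g_\sigma$, so that $\Lambda(f_\sigma)=0$. Let $\Delta=\sigma'-\sigma>0$. We claim that

$$\operatorname{dist}(f_{\sigma'}-f_\sigma,\mathcal V)\ge c\Delta.\tag{15}$$

Since $\operatorname{sp}(g_1)<1$, some cycle has $g_1$-product below 1. The average $l(\sigma)$ of $\log g_\sigma$ on it is increasing and at most $l(1)<0$. So $(\kappa l)'=\kappa'l+\kappa l'\ge c$, and $f_{\sigma'}-f_\sigma$ has average at least $c\Delta$ on this cycle. On some other cycle its average is at most 0, since otherwise (6) would give $\Lambda(f_{\sigma'})>\Lambda(f_\sigma)$. This proves (15).

Define $q_0$ by $1/q_0=1/\kappa(\sigma)+1/\kappa(\sigma')$. Then $\frac12<q_0\le\kappa(\sigma_1)/2<1$. The function $q_0\log(g_\sigma g_{\sigma'})$ is a convex combination of $f_\sigma$ and $f_{\sigma'}$ with weights in $[\frac13,\frac23]$. By (15), Λ is at most $-c\Delta^2$ there. So, for a small $c'>0$, Lemma 1 applies with $q=q_0+c'\Delta^2$, and $q$ is bounded away from 1.

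For $T\ge1$, inequality (9) gives

$$\mathbb P\Big(\sum_{t=1}^nY_t(g_\sigma)Y_t(g_{\sigma'})\ge Tn^{1/q}\Big)\le CT^{-1/2}.$$

Apply Lemma 2 with $s=1/T$ at σ and σ′. On $\Omega_n$, outside an event of probability $CT^{-1/2}$,

$$|\operatorname{cor}_n(\sigma,\sigma')|=\frac{|\langle w(\sigma),w(\sigma')\rangle|}{\|w(\sigma)\|\,\|w(\sigma')\|}\le CT^3n^{1/q-1/q_0}\le CT^3n^{-c'\Delta^2}.$$

Taking $T=n^{c'\Delta^2/4}$ proves (5). □

## C. Proof of Theorem 2

Put $r=(\log n)^{-1/2}$. By (7) and (8), $F_n(\sigma)\ne0$ almost surely on $\Omega_n$ for each fixed σ. This includes the endpoints.

**Step 1: Lower bound.** Fix $\sigma_1\in(\sigma_c,1)$. In $[\sigma_1,1]$ take points spaced $Lr$ apart, and group them into $J\ge c/(Lr)$ disjoint consecutive pairs.

Let $M(\sigma)=\hat u_\sigma^\top\Psi_n^0(\sigma)/(\tau\|w(\sigma)\|)$ be the standardized conditional mean. Lemma 2 and (10), with $q=\kappa(\sigma)/2$, give $\mathbb P(\Omega_n,|M(\sigma)|>b)\le Cb^{-1/2}$ for $b\ge1$.

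Call a pair *good* if $\Omega_n$ holds, $|M|\le b$ at both points, and $|\operatorname{cor}_n|\le\frac12$ between them. By (5), we can choose $L$ and $b$ so that $\mathbb P(\Omega_n,\text{ the pair is not good})\le\epsilon/2$ for every pair. By Markov's inequality, at least $J/2$ pairs are good with probability at least $1-\epsilon-o(1)$.

Let $I_j$ indicate that pair $j$ is good and that $F_n$ has opposite signs at its two points. Given the path, each good pair has $\mathbb EI_j\ge c_b>0$, by (7).

The maximal correlation between functions of two jointly Gaussian vectors equals that between linear functions [22]. For two good pairs, it is at most four times the largest absolute cross-correlation. So (5) gives

$$\mathbb E\operatorname{Var}\Big(\sum_jI_j\,\Big|\,\text{path}\Big)\le CJ\sum_{l\ge0}e^{-cL^2l^2}\le CJ.$$

By Chebyshev's inequality, $\sum_jI_j\ge c_bJ/4$ with probability at least $1-\epsilon-o(1)$. Each sign change supplies a different zero.

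**Step 2: Upper bound.** Cover $[0,1]$ by discs of radius $r$ with real centers spaced $r$ apart. Fix a center σ, put $d=|\sigma-\sigma_c|$, and let $N$ count the zeros of $F_n$ in its disc. Write $\operatorname{Av}$ for the average over $|z-\sigma|=2r$. For any continuous real function ψ and number $\psi_0$, Jensen's formula gives, on $\Omega_n$,

$$N\log2\le\operatorname{Av}\log^+\frac{|F_n(z)|}{n^{\psi(z)}}+\log^+\frac{n^{\psi_0}}{|F_n(\sigma)|}+(\operatorname{Av}\psi-\psi_0)\log n.\tag{16}$$

The middle term has bounded mean on $\Omega_n$ if $\psi_0=\frac12$, or if $\sigma\ge\sigma_c$ and $\psi_0=1/\kappa(\sigma)$. This follows from (8) and Lemma 2, since $F_n(\sigma)/\|w(\sigma)\|$ has a bounded conditional density.

For the first term, use $|F_n|\le C\|\Psi_n\|$. Both $\kappa(z)$ and $\operatorname{sp}(|g_z|^2)$ are smooth and even in $\operatorname{Im}z$, so they change by $O(r^2)$ when $z$ is replaced by $\operatorname{Re}z$. There are three cases.

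- **$\sigma\le\sigma_c-4r$.** Take $\psi=\psi_0=\frac12$. On the circle, $1-\operatorname{sp}(|g_z|^2)\ge cd$. Lemma 1 gives $\mathbb E[N;\Omega_n]\le C\log(2/d)$.
- **$\sigma\ge\sigma_c+4r$.** Take $\psi=1/\kappa$ and $\psi_0=\psi(\sigma)$. Apply (10) with $q=\kappa(z)/2\le1-cd$. The last term of (16) is $O(r^2\log n)=O(1)$. Again $\mathbb E[N;\Omega_n]\le C\log(2/d)$.
- **$d<4r$.** Take $q=1-Cr$, with $C$ so large that $2q\le\kappa(z)$ on the circle. With $\psi=1/(2q)$ and $\psi_0=\frac12$, inequality (10) gives $\mathbb E[N;\Omega_n]\le C\log(1/r)+Cr\log n$.

The first two cases sum to $O(1/r)$, because the logarithm is integrable. The third covers a bounded number of discs. Thus $\mathbb E[N_n;\Omega_n]\le C\sqrt{\log n}$, and Markov's inequality completes the proof. □

## D. Proof of Theorem 3

We use two published results.

- **Slepian's inequality [23].** For centered Gaussian processes with unit variances, increasing the correlations increases the probability of staying positive.
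- **The persistence exponent ([15], Equation (1.3); [17], Section 3.1).** The centered stationary Gaussian process with correlation $\operatorname{sech}(t/2)$ stays positive on $[0,T]$ with probability $e^{-3T/16+o(T)}$.

**Lemma 3.** *Let $W$ be a continuous centered Gaussian process whose covariance has the form (4). For every $\eta>0$ and all small $x_0>0$, there are $c,C>0$ such that, for $0<x\le x_0$,*

$$c\,x^{3/16+\eta}\le\mathbb P\big(W>0\text{ on }[\sigma_c-x_0,\sigma_c-x]\big)\le C\,x^{3/16-\eta}.$$

*Proof.* By Taylor's theorem, the reciprocal of the covariance at $(\sigma_c-x,\sigma_c-x')$ is

$$b(x+x')+x^2f_1+xx'f_2+x'^2f_3,$$

with $b>0$ and smooth $f_i$. Put $x=e^{-s}$ and $x'=e^{-t}$, and write this as $b(x+x')e^{D(s,t)}$. The function $D$ is symmetric. For $x,x'\le x_0$, it and its first two derivatives in $(s,t)$ are $O(x_0)$.

With $\ell(t)=\log\cosh(t/2)$, the logarithm of the correlation is

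$$-\ell(s-t)+\tfrac12D(s,s)+\tfrac12D(t,t)-D(s,t).$$

The terms in $D$ total $\frac12\int_s^t\!\int_s^t\partial_1\partial_2D$. They are therefore $O(x_0\min\{1,(s-t)^2\})$, which is at most $\epsilon\,\ell(s-t)$ in absolute value for small $x_0$.

Since ℓ is convex and $\ell(0)=0$, the correlation lies between $\operatorname{sech}((1+\epsilon)(s-t)/2)$ and $\operatorname{sech}((1-\epsilon)(s-t)/2)$. Apply the two results above on an interval of length $\log(x_0/x)$. □

**Lemma 4.** *Let a continuous process $W$ and a variable $V$ be jointly centered Gaussian, with $\operatorname{Var}V=s^2>0$. Suppose the covariances of $W$ with $V$ are all non-negative or all non-positive. If $\mathcal P=\{W>0\text{ everywhere}\}$, then for all $b>0$,*

$$\mathbb P(\mathcal P,\ |V|\le b)\le7\,(b/s)\,\mathbb P(\mathcal P).$$

*Proof.* We may assume $b\le s$. Regressing $W$ on $V$ shows that $\mathbb P(\mathcal P\mid V=z)$ is monotone in $z$. For $|z|\le s$, it is therefore at most $\mathbb P(\mathcal P)/\mathbb P(V\ge s)\le7\,\mathbb P(\mathcal P)$. Finally, $\mathbb P(|V|\le b)\le b/s$. □

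**Step 1: Reduction to $Z$.** Let $Z_1,\dots,Z_k$ be independent copies of $Z$. By Theorem 1(i)-(ii), $p_{\rm end}(m,k)$ is at most the probability that 0 minimizes $\sum_iZ_i^2$ on $\Sigma_m\cap[0,\sigma_c)$. It is at least the probability that 0 is the unique minimizer.

At distance $x$ from $\sigma_c$, formula (4) gives $\operatorname{Var}Z\asymp x^{-1}$ and $\operatorname{Var}Z''\le Cx^{-5}$. Use $\sup|Z'|\le|Z'(0)|+\int|Z''|$ and Minkowski's inequality. For every $l\ge1$ and $T>0$, we obtain

$$\mathbb P\Big(\sup_{[0,\sigma_c-x]}|Z'|>Tx^{-3/2}\Big)\le C_lT^{-l}.\tag{17}$$

**Step 2: Proof of (i).** Fix a small $\eta>0$. By (13), $K(0,\cdot)$ extends analytically past $\sigma_c$, because $\operatorname{sp}(g_0g_{\sigma_c})<1$. Choose $x_0$ as in Lemma 3, so small that $K(0,\cdot)$ does not change sign on $[\sigma_c-x_0,\sigma_c)$.

Let $\mathcal D_1=\{|Z(0)|>\frac12\}$, and let $\mathcal D_j=\{2^{-j}<|Z(0)|\le2^{1-j}\}$ for $j\ge2$. Put $x_j=(2^jm^{\eta-1})^{2/3}$ for $j\ge1$.

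There are $O(\log m)$ indices with $x_j\le x_0$. By (17), outside an event of probability $O(1/m)$, we have $|Z'|\le2^{-j}m$ on $[0,\sigma_c-x_j]$ for all of them. A zero in that interval then gives a grid point to its left with $|Z|\le2^{-j}$. On $\mathcal D_j$, such a point beats 0.

So, outside the exceptional event, 0 can win on $\mathcal D_j$ only if $Z$ has constant sign on $[\sigma_c-x_0,\sigma_c-x_j]$. By Lemmas 3 and 4, this and $\mathcal D_j$ occur together with probability at most $C2^{-j}x_j^{3/16-\eta}$. When $x_j>x_0$, the same bound holds for $\mathbb P(\mathcal D_j)$ itself. Summing over $j$,

$$p_{\rm end}(m,1)\le C/m+Cm^{-(1-\eta)(1/8-2\eta/3)}.$$

Since η is arbitrary, (i) follows.

**Step 3: Proof of (ii).** Put $V(\sigma)=(Z(\sigma)-Z(0))/\sigma$, with $V(0)=Z'(0)$. By (14), $\operatorname{Var}V\ge K_{11}>0$, and all covariances among values of $Z$ and $V$ are non-negative. Define

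$$\mathcal P_x=\{Z(0)>0,\ V>0\text{ on }[0,\sigma_c-x]\}.$$

Near $(\sigma_c,\sigma_c)$, the covariance of $Z-Z(0)$ differs from $K$ by an analytic function. It therefore has the form (4), and Lemma 3 applies to it. By continuity, $[0,\sigma_c-x_0]$ splits into finitely many intervals, on each of which $V$ stays positive with positive probability. Slepian's inequality bounds $\mathbb P(\mathcal P_x)$ below by the product over the pieces. Hence

$$\mathbb P(\mathcal P_x)\ge c\,x^{3/16+\eta}.\tag{18}$$

Take $x=m^{-2/3-\eta}$. At most $2mx$ grid points lie in $(\sigma_c-x,\sigma_c)$, and at each the standard deviation of $Z$ is at least $cx^{-1/2}$. By Lemma 4, the probability that $\mathcal P_x$ holds and $|Z|\le\log m$ at one of these points is at most

$$Cmx^{3/2}(\log m)\,\mathbb P(\mathcal P_x)=o(1)\,\mathbb P(\mathcal P_x).$$

Also $\mathbb P(Z(0)>\log m)=o(1/m)$. On the rest of $\mathcal P_x$, the point 0 is the unique minimizer. For large $m$, this gives

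$$p_{\rm end}(m,1)\ge c\,m^{-(2/3+\eta)(3/16+\eta)}.$$

Together with (i), this proves (ii).

**Step 4: Proof of (iii).** Take a small $x$, independent of $m$, and put $b=\log(1/x)$. By (18), with probability at least $cx^{k(3/16+\eta)}$, every copy $Z_i$ satisfies both $\mathcal P_x$ and $Z_i(0)\le b$. On this event, 0 is the unique minimizer over $[0,\sigma_c)$ unless

$$\max_i|Z_i(\sigma)|\le\sqrt k\,b\quad\text{for some }\sigma\in(\sigma_c-x,\sigma_c).\tag{19}$$

For $y=2^{-j}x$ with $j\ge1$, cover $[\sigma_c-2y,\sigma_c-y]$ by a net of spacing $y^{3/2+\eta}$, with at most $Cy^{-1/2-\eta}$ points. By (17), outside an event of probability $Cy^k$, each $Z_i$ varies by at most 1 between neighboring net points. At one net point, all $k$ values are at most $\sqrt k\,b+1$ in absolute value with probability at most $Cb^ky^{k/2}$. Summing over the nets shows that (19) has probability at most $Cb^kx^{(k-1)/2-\eta}$.

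For $k\ge2$ we have $(k-1)/2>3k/16$. Choosing η and then $x$ small enough gives, for every $m$,

$$p_{\rm end}(m,k)\ge cx^{k(3/16+\eta)}-Cb^kx^{(k-1)/2-\eta}>0.\qquad\square$$
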